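# Guaranteeing Coevolutionary Takeover: The Critical Spread of Transitive Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Luke and Wiegand observed that a coevolutionary algorithm can misrank the players of a transitive game, because subjective fitness depends on margins of victory. We ask how unequal the margins can be before the strongest players fail to take over. We consider one infinite, fully mixed population with countably many genotypes, tournaments of size $t$, and variation that preserves strength with probability at least $q$. Wins pay between $1$ and $K$, losses cost between $1$ and $K$, and draws pay nothing. Takeover means reaching a share above $1-1/K$, at which the strongest players outrank all others. We prove that takeover is guaranteed for all such algorithms, from every positive initial share, if and only if

$$K\le K^*=\max\{R,\;2R-t^{1/t}\},\qquad R=(qt)^{1/(t-1)}.$$

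For binary tournaments without variation, $K^*=4-\sqrt2$. We find the worst-case takeover time asymptotically below $K^*$, and up to constant factors at $K^*$. Above $K^*$, the strongest players can die out in games with infinitely many strength levels. Below $K^*$, we also obtain a runtime bound for sufficiently large finite populations. When the game must be zero-sum and variation is also forbidden, we only bracket the critical value.

## 1 INTRODUCTION

A traditional evolutionary algorithm (EA) always ranks its best individuals first. A coevolutionary algorithm (CEA) need not do so, even when there is no doubt about which individuals are best. Luke and Wiegand (2003) give a transitive three-strategy game in which the strategy that beats both others is ranked second, because the middle strategy beats the weakest by a wide margin. They attribute the failure to the spread of the payoffs, and go on to find conditions under which a CEA and an EA rank every population alike.

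Identical rankings are a great deal to ask. A practitioner may be content to know that the best individuals will take over quickly, whatever happens to the ranks along the way. This suggests a quantitative question: how much spread can selection tolerate?

We answer this question for tournament selection in Luke and Wiegand's single-population, full-mixing model. The answer cannot always be found by studying a single generation. Under binary tournaments without variation, the best individuals can lose ground as soon as the spread exceeds $2$. But their rivals get ahead only by exploiting a large supply of weak opponents, and selection destroys that supply. We show that this forces every bad generation to be repaid by the next one, up to a spread of exactly $4-\sqrt2$. Beyond that value, an arms race among lesser players can renew the supply forever.

We first review earlier guarantees and fix the model. We then prove a growth bound for the best individuals and construct games that match it. Last, we carry the positive result over to finite populations.

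## 2 TYPES OF GUARANTEES FOR SELECTION

The guarantees of Luke and Wiegand (2003) concern *trajectories*. For instance, they show that a monotone, weakly transitive, constant-sum game produces the dynamics of an EA. Monotonicity constrains the order of the margins. We leave their order free and constrain their size.

Other guarantees concern *outcomes*. Monotone selection dynamics eliminate pure strategies that are iteratively strictly dominated by pure strategies in finite games (Nachbar, 1990; Samuelson and Zhang, 1992; see Viossat, 2011). Finite transitive games of our kind are solvable in this way, and Proposition 1 below adapts the classical argument. This gives no bound on time that is uniform in the size of the game. Indeed, Wu et al. (2021) show that iterated elimination can take some learning rules exponentially long. For games with mixed equilibria, Ficici et al. (2005) show that rank-based selection can fail to converge where proportional selection succeeds.

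A third group concerns *time*. Takeover time is due to Goldberg and Deb (1991). In an EA, a rare best type is multiplied by about $qt$ in each generation, which underlies the familiar error threshold $qt=1$ (Lehre, 2010). The level-based theorem turns such growth into runtime bounds (Corus et al., 2018; Doerr and Kötzing, 2019), and Lehre (2022) gives a version for two coevolving populations. These theorems require expected growth in every generation. When $K^*>R$, our guarantee extends to games in which that requirement fails. We know of no earlier determination of a critical spread.

## 3 THE COEVOLUTIONARY MODEL

A population is a probability vector $x$ on a countable set of genotypes, and $x(V)$ denotes the share of a set $V$. Under full mixing with payoff matrix $A$, the utilities are $u=Ax$.

**Definition 1** *A payoff matrix is **transitive with spread $K$** if the genotypes carry a total preorder, called strength, such that $A_{ij}\in[1,K]$ when $i$ is stronger than $j$, $A_{ij}\in[-K,-1]$ when $i$ is weaker, and $A_{ij}=0$ otherwise. A class of equally strong genotypes is a **level**. We assume there is a strongest level, and call its members **champions**.*

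The matrix need not be zero-sum. Any finite, weakly transitive, constant-sum game takes this form after the payoffs are shifted and rescaled, which changes no ranks. Then $K$ is the ratio of the largest winning margin to the smallest.

Selection $\mathcal S$ draws $t\ge2$ entrants independently from $x$ and keeps one of highest utility, breaking ties uniformly. Variation $\mathcal M$ is a map on populations. The algorithm is

$$x_{n+1}=\mathcal G(x_n)=\mathcal M(\mathcal S(x_n)).$$

**Definition 2** *Variation has **fidelity** $q\in(0,1]$ if $\mathcal M(y)(L)\ge q\,y(L)$ for every population $y$ and level $L$. A **$(K,q,t)$-CEA** has a transitive matrix with spread $K$, fidelity $q$, and tournament size $t$.*

Any operator that copies a parent with probability at least $q$ has fidelity $q$. For a union of levels $V$, applying the definition to $V$ and its complement gives

$$q\,y(V)\le \mathcal M(y)(V)\le 1-q+q\,y(V).\tag{1}$$

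We assume throughout that $K>1$.

**Definition 3** *Let $p_n$ be the champions' share in generation $n$. The **takeover time** $T$ is the first $n$ with $p_n>1-1/K$, or $\infty$ if there is none.*

We cannot ask that $p_n\to1$, since variation may keep destroying champions. Theorem 1 will show that $1-1/K$ is a natural target.

## 4 PRELIMINARIES

We begin with the constants that describe the answer. Let $g(\xi)=(2-K\xi)^t$ for $0\le\xi\le2/K$. The equation $\xi=q\,g(\xi)$ has a unique root in this interval. Define

$$b=\max\{1/K,\ \text{that root}\},\qquad s=2-Kb,\qquad \lambda=qt\,b^{t-1}.$$

Then $0<s\le1$ and $qs^t\le b<1$. If $b>1/K$, then $b=qs^t$ and $s<1$. The number $\lambda$ will turn out to be the worst-case growth factor of rare champions whenever $\lambda\ge1$.

**Lemma 1** *The number $\lambda$ is continuous in $(K,q)$. It is greater than, equal to, or less than $1$ according as $K$ is less than, equal to, or greater than $K^*$.*

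**Proof** Both $1/K$ and the root are continuous in the parameters and strictly decreasing in $K$, so the same holds for $\lambda$. Now $\lambda\ge1$ means $b\ge1/R$. This holds exactly when $K\le R$ or $2-K/R\ge(qR)^{-1/t}$. Since $R^{t-1}=qt$, the latter condition is $K\le2R-t^{1/t}$. ∎

**Lemma 2** *If $\lambda\ge1$, then $1-q+qb^t\le1/K$.*

**Proof** If $b=1/K$, use $q(1-b^t)\ge qtb^{t-1}(1-b)\ge1-b$.

Otherwise put $w=b/s=qs^{t-1}$. Then $\lambda=tw^t$, so $w\ge t^{-1/t}>2/3$. Also $w\le qs\le s$. Using $q\ge w/s$ and $b^t\le w^2s^2$, we have

$$1-q(1-b^t)\le1-\frac ws+w^3s,\qquad\text{while}\qquad \frac1K=\frac b{2-s}\ge bs=ws^2.$$

It therefore suffices that $f(w)=1-w/s+w^3s-ws^2$ be nonpositive on $[2/3,s]$. Since $f$ is convex there, we check the endpoints. We have $f(s)=s^4-s^3\le0$, and

$$-27s\,f(2/3)=18s^3-8s^2-27s+18=\left(s-\tfrac78\right)^2\left(18s+\tfrac{47}2\right)+\tfrac{11}{32}s+\tfrac1{128}>0.\qquad∎$$

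**Lemma 3** *If $1/K\le\xi<b$, then $q\,\xi\,g(\xi)\ge b^2$ and $-g'(\xi)\ge t(2-s)/s$.*

**Proof** Here $b=q\,g(b)$. The derivative of $\xi g(\xi)$ is $(2-K\xi)^{t-1}(2-(t+1)K\xi)$, which is negative on $[1/K,b]$. This proves the first claim. For the second, $K=(2-s)/(qs^t)$, so $-g'(\xi)\ge tKs^{t-1}=t(2-s)/(qs)$. ∎

### 4.1 THREATS TO THE STRONGEST PLAYERS

An *upper set* contains every genotype at least as strong as one of its members. A *lower set* is the complement of an upper set.

Fix a population $x$ and a nonempty upper set $U$, and put $p=x(U)$. For $j\notin U$, let $\beta_j$ be the share of genotypes weaker than $j$. Let $\alpha_j$ be the share of genotypes outside $U$ that are stronger than $j$.

**Definition 4** *A genotype $j\notin U$ is a **threat** if $K\beta_j\ge1+\alpha_j$. Let $B$ be the set of genotypes outside $U$ that are not threats, and put*

$$\ell=\inf_{i\in U}u_i,\qquad m=x(\{j:u_j<\ell\}).$$

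*The set $U$ is **guarded** if $u_j<\ell$ for every $j\in B$.*

The set of champions is always guarded. Each champion has utility at least $1-p$, whereas $j\in B$ has $u_j\le K\beta_j-\alpha_j-p<1-p$.

Part (c) of the next lemma is our main tool. When $m$ is small, it says that selection leaves a gap in the possible sizes of lower sets.

**Lemma 4** *Suppose $U$ is guarded and $p\le1-1/K$. Let $y=\mathcal S(x)$.*

*(a) $B$ is a lower set, and $m\ge x(B)\ge1/K$.*

*(b) $tp\,(m+p/2)^{t-1}\le y(U)\le tp$.*

*(c) If $m\le2/K$, then every lower set $D$ disjoint from $U$ satisfies*

$$y(D)\le m^t\qquad\text{or}\qquad y(D)+y(U)\ge g(m).$$

**Proof** (a) As strength increases, $\beta_j$ does not decrease and $\alpha_j$ does not increase. So $B$ is a lower set. Guardedness gives $m\ge x(B)$. If there are no threats, then $x(B)=1-p\ge1/K$.

Otherwise, the sets $\{i:i\text{ is weaker than }j\}$, for threats $j$, form a countable chain with intersection $B$. Hence

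$$x(B)=\inf\{\beta_j:j\text{ is a threat}\}\ge1/K.\tag{2}$$

(b) A member of $U$ wins if some entrant is in $U$ and all entrants outside $U$ have utility below $\ell$. This has probability $(m+p)^t-m^t$, which is at least $tp(m+p/2)^{t-1}$ by convexity of $\xi^{t-1}$. The upper bound is a union bound over the entrants.

(c) If $D$ contains no threat, a member of $D$ can win only when all entrants have utility below $\ell$. Thus $y(D)\le m^t$.

If $D$ contains a threat, it contains all weaker threats, so the infimum in (2) may be taken within $D$. Every threat $j\in D$ satisfies

$$1-x(D\cup U)\le\alpha_j\le K\beta_j-1.$$

Hence $x(D\cup U)\ge2-Kx(B)\ge2-Km$. With probability at least $g(m)$, all entrants lie in $D\cup U$, and then so does the winner. ∎

## 5 ONE GENERATION IS NOT THE WHOLE STORY

By Lemma 4, the champions' share is multiplied by at least $qtK^{1-t}$ in each generation before takeover. This settles the case $K<R$.

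No better constant holds for a single generation. Consider the following variant of Luke and Wiegand's example:

$$A=\begin{bmatrix}0&1&1\\-1&0&K\\-1&-K&0\end{bmatrix},\qquad x=\begin{bmatrix}p\\1-p-w\\w\end{bmatrix}.$$

The champion has utility $1-p$ and the middle strategy has utility $Kw-p$. If $w$ is slightly above $1/K$, the champion ranks second, and selection gives it the share $(w+p)^t-w^t$. For small $p$, variation can then bring its growth factor arbitrarily close to $qtK^{1-t}$. This is below $1$ when $K>R$.

However, the same round of selection cuts the weakest strategy from $w$ to $w^t$. Unless variation restores it, a rival must next exploit a larger lower set. By Lemma 4(c), that set is much larger, and the champion benefits from outranking it too.

## 6 GUARANTEEING TAKEOVER

We now make this compensation exact. Write $c=2^{1-t}$.

**Theorem 1** *Suppose $K\le K^*$. There is a constant $\gamma=\gamma(K,q,t)>0$ such that every $(K,q,t)$-CEA satisfies*

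$$p_n\ge c\,p_0\,\lambda^n\prod_{i<n}(1+\gamma p_i)\qquad\text{for all }n\le T.\tag{3}$$

*In every generation $n\ge T$, we have $p_n>1-1/K$, and every champion outranks every other genotype.*

**Proof** Let $U$ be the set of champions, and write $m_n$ and $B_n$ for the objects of Definition 4 in generation $n$. Put $\theta=s/2$ if $b>1/K$, and $\theta=0$ otherwise. Set

$$\gamma=\tfrac12-\theta>0,\qquad v_n=m_n+\theta p_n.$$

For $n<T$ we have $1/K\le v_n\le1$. Lemma 4(b) and (1) give

$$p_{n+1}\ge qt\,p_n(v_n+\gamma p_n)^{t-1}\ge qt\,v_n^{t-1}p_n(1+\gamma p_n).\tag{4}$$

We claim that

$$n+1<T\ \text{ and }\ v_n<b\quad\Longrightarrow\quad v_nv_{n+1}\ge b^2.\tag{5}$$

Under these hypotheses $b>1/K$, so $\theta=s/2$. Apply Lemma 4(c) to $x_n$, with $y=\mathcal S(x_n)$ and $D=B_{n+1}$. By (1) and Lemma 2, the first alternative would give

$$x_{n+1}(B_{n+1})\le1-q+qm_n^t<1-q+qb^t\le1/K.$$

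This contradicts Lemma 4(a), so the second alternative holds. Therefore

$$v_{n+1}\ge q\,[\,y(D)+\theta y(U)\,]\ge q\,[\,g(m_n)-(1-\theta)tp_n\,].$$

The derivative bound in Lemma 3 gives

$$g(m_n)-g(v_n)\ge\frac{t(2-s)}s\,\theta p_n=(1-\theta)tp_n.$$

Hence $v_{n+1}\ge q\,g(v_n)$, and the first part of Lemma 3 proves (5).

Now fix $n\le T$. Pair each index $i<n-1$ for which $v_i<b$ with the index $i+1$. These pairs are disjoint, because (5) forces $v_{i+1}>b$. Every unpaired index has $v_i\ge b$, except possibly the last, which has $v_{n-1}\ge1/K\ge b/2$. Thus $\prod_{i<n}v_i\ge b^n/2$. Multiplying the inequalities (4) yields (3).

Finally, suppose $p_n>1-1/K$. Every non-champion has $\beta_j<1/K$, so there are no threats and the champions outrank everyone else. By Lemma 2,

$$p_{n+1}\ge q\,(1-(1-p_n)^t)>q(1-b^t)\ge1-1/K.\qquad∎$$

In particular, if $q=1$, then $1-p_{n+1}=(1-p_n)^t$ after takeover, exactly as in an EA.

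### 6.1 A MATCHING ARMS RACE

The worst case is a ladder of ever stronger non-champions. In each generation one rung exploits the rungs below it, and in the next generation it is exploited in turn.

**Theorem 2** *Let $K>1$, $q$ and $t$ be arbitrary, and let $0<p_0<\varepsilon<1-b$. Put $\lambda_\varepsilon=qt(b+\varepsilon)^{t-1}$. There are a zero-sum $(K,q,t)$-CEA, whose variation is a mutation operator, and an initial population with champion share $p_0$, such that*

$$p_{n+1}\le\lambda_\varepsilon\,p_n\qquad\text{whenever }p_0,\dots,p_n<\varepsilon.$$

*If $q=1$, there is also an example with no variation, whose matrix is not zero-sum.*

**Proof** Put $d=b+\varepsilon$ and $z=\min\{1,(d/q)^{1/t}\}$. Then

$$z\ge s,\qquad z>d,\qquad qz^t\le d\le z^t.$$

A genotype is a pair $(j,a)$, consisting of a level $j\in\{-1,0,1,\dots\}\cup\{\infty\}$ and an integer counter $a\ge0$. The champions have level $\infty$. When $i>j$, the genotype $(i,a')$ beats $(j,a)$ by $K$ if $i$ is finite and $j<a$, and by $1$ otherwise. The game is zero-sum, and equal levels draw.

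Mutation of $(j,a)$ always raises the counter by one. If $a<j<\infty$, the level stays fixed. Otherwise the level

- stays fixed with probability $q$,
- is set to $-1$ with probability $d/z^t-q$, and
- is set to $a+1$ with probability $1-d/z^t$.

This operator has fidelity $q$. We show by induction that generation $n$ has the following form.

1. All counters equal $n$.
2. The champions and the levels below $n$ together have share $d$.
3. For each $i\ge0$, the finite levels above $n+i$ have share $1-z^{t^{-i}}$.

Level $n$ then has share $z-d>0$. Together with $p_0$, these conditions define the initial population.

Suppose they hold in generation $n$, with $p=p_n<\varepsilon$. The champions have utility $1-p$. Level $n$ has utility

$$K(d-p)-(1-z)-p>Kb-1+s-p=1-p.$$

Among the occupied finite levels from $n$ upward, utility strictly increases with strength. A level below $n$ has utility at most $K(d-p)-(1-d)-p$, which is less than that of level $n$. So the finite levels from $n$ upward hold the top $1-d$ of the ranking, in order of strength.

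A champion can therefore win only if all entrants come from the bottom share $d$. Mutation creates no champions, so

$$p_{n+1}\le q\,[\,d^t-(d-p)^t\,]\le\lambda_\varepsilon\,p.$$

After selection, the finite levels above $n+i$ have share $1-z^{t^{1-i}}$. For $i\ge1$ mutation does not change this share, which gives condition 3 for generation $n+1$. The champions and the levels up to $n$ have share $z^t$ after selection. Mutation reduces it to $d$, which gives condition 2.

If $q=1$, then $z^t=d$ and mutation changes no levels. In this case, discard the counters and the mutation. Pay a winning champion $1$, any other winner $K$, and every loser $-1$. A finite level $j$ now has utility $K\beta_j-\alpha_j-p$. This strictly increases with $j$ and has the same value as before at $j=n$, so the same induction applies. ∎

### 6.2 THE CRITICAL SPREAD

Let $T^*(p)$ be the supremum of the takeover time over all $(K,q,t)$-CEAs and all initial populations with champion share $p$.

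**Theorem 3** *Fix $K>1$, $q$ and $t$. Then $T^*(p)$ is finite for every $p>0$ if and only if $K\le K^*$. Moreover, as $p\to0$:*

1. *If $K<K^*$, then $T^*(p)=(1+o(1))\,\ln(1/p)/\ln\lambda$.*
2. *If $K=K^*$, then $T^*(p)=\Theta(1/p)$.*
3. *If $K>K^*$, then for every sufficiently small $p$ there is an example, with infinitely many levels, in which the champions' share tends to zero geometrically.*

*The same statements hold if only zero-sum games are allowed. For $q=1$, they also hold if, instead, variation is forbidden.*

**Proof** If $\lambda>1$, then (3) gives $T\le1+\ln(1/(cp))/\ln\lambda$.

If $\lambda=1$, then (3) first gives $p_i\ge cp$ for $i\le T$. Substituting this back gives $p_n\ge cp(1+n\gamma cp)$ for $n\le T$. So within $\lceil2/(\gamma c^2p)\rceil$ generations, either takeover occurs or the share doubles. Restarting after each doubling and summing a geometric series gives $T=O(1/p)$.

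For the lower bounds, use Theorem 2. Since $\varepsilon<1-b\le1-1/K$, takeover requires the share to reach $\varepsilon$. When $\lambda\ge1$, this gives

$$T^*(p)\ge\ln(\varepsilon/p)/\ln\lambda_\varepsilon.$$

In case 1, let $p\to0$ and then $\varepsilon\to0$. In case 2, take $\varepsilon=2p$, so that $\ln\lambda_\varepsilon=O(p)$. In case 3, choose $\varepsilon$ with $\lambda_\varepsilon<1$. Then $p_n\le p\lambda_\varepsilon^n$ for all $n$ whenever $p<\varepsilon$. ∎

For binary tournaments, $K^*=\max\{2q,\,4q-\sqrt2\}$. If also $q=1$, then

$$\lambda=\frac{1+4K-\sqrt{1+8K}}{K^2}.$$

This falls from the EA value $2$, as $K\to1$, to the value $1$ at $K=4-\sqrt2$. Very large tournaments are no remedy, since $K^*\to1$ as $t\to\infty$ for each fixed $q$.

### 6.3 THE ROLE OF THE ASSUMPTIONS

*Finitely many levels.* In Theorem 2, merge the finite levels from $H$ upward, and switch mutation off when the counter reaches $H$. The proof is unchanged for the first $H$ steps. So above $K^*$, a game with $H+3$ levels can make the champions' share exponentially small in $H$. When $q=1$, the champions eventually recover, by the classical dominance argument.

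**Proposition 1** *With finitely many levels, $q=1$ and $p_0>0$, the takeover time is finite for every $K$.*

**Proof** Suppose $T=\infty$. We show, from the weakest level upward, that the share of each non-champion level $L$ tends to zero, which is a contradiction.

Write $a_n=x_n(L)$. If the shares of all weaker levels tend to zero, then eventually $L\subseteq B_n$. From then on,

$$a_{n+1}\le m_n^t-(m_n-a_n)^t\le t\,m_n^{t-1}a_n(1-a_n/2),\qquad p_{n+1}\ge t\,m_n^{t-1}p_n.$$

If $\sum a_n$ converges, then $a_n\to0$. Otherwise these inequalities give $a_n/p_n\to0$, and again $a_n\to0$. ∎

*Zero-sum games without variation.* Under both restrictions together, we have not found the exact critical spread. It lies between $K^*$ and

$$K^\circ=\frac{1}{R^{-1}+R^{-1/t}-1},\qquad R=t^{1/(t-1)}.$$

For the upper bound, take the ladder without counters, and let all games between distinct finite levels be zero-sum with margin $K$. Level $j$ has utility $K(\beta_j-\alpha_j)-p$. With $z=d^{1/t}$, the induction of Theorem 2 works whenever $K(d-p+z-1)>1$. If $K>K^\circ$, this holds for some $d<1/R$ and all small $p$. Then $td^{t-1}<1$, so the champions die out. The two bounds draw together quickly:

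| $t$ (with $q=1$) | 2 | 3 | 4 | 7 |
|---|---|---|---|---|
| One-generation bound $R$ | 2 | 1.732 | 1.587 | 1.383 |
| Critical spread $K^*$ | 2.586 | 2.022 | 1.761 | 1.446 |
| $K^\circ$ | 4.828 | 2.439 | 1.920 | 1.475 |

*Transitivity.* It is not enough that the champions beat everyone. Take the ladder without variation from Theorem 2, with $t=2$, $K=5/2$, $d=0.49$ and $z=0.7$. Split each finite level evenly into three genotypes that play rock–paper–scissors, with payoffs $K$ and $-1$.

This adds half of each level's share to its utility, which preserves the order of the finite levels. Level $n$ now exceeds the champions' utility by $0.03-2.5p$. From $p_0=0.01$, their share is multiplied by at most $0.98$ in every generation, although $5/2<4-\sqrt2$.

## 7 BEYOND INFINITE POPULATIONS

Now let each generation consist of $N$ independent samples from $\mathcal G(x_n)$, where $x_n$ is the empirical distribution of the previous generation. We no longer assume that a champion is present initially.

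Let the levels be $L_1,\dots,L_H$ in increasing strength, with $H\ge2$, and put $U_j=L_j\cup\dots\cup L_H$. The following bound has the form familiar from level-based analysis of EAs (Corus et al., 2018), and we borrow that method's outline of discovery, growth and retention.

**Theorem 4** *Fix $q_0$, $t$ and $1<K_0<K^*(q_0,t)$. There is a constant $C=C(K_0,q_0,t)$ with the following property. Suppose a $(K_0,q_0,t)$-CEA with $H$ levels satisfies*

$$\mathcal M(y)(U_{j+1})\ge\mu_j\,y(U_j)\qquad\text{for all }y\text{ and }j<H,$$

*where $0<\mu_j\le1$. Let $\mu_*=\min_j\mu_j$. If $N\ge C\ln(2H/\mu_*)$, then from any initial population the expected number of generations until a champion appears is at most*

$$C\sum_{j<H}\left(\ln N+\frac1{N\mu_j}\right).$$

**Proof** By Lemma 1, choose $K>K_0$ and $0<q<q_0$ with $\lambda>1$. The symbols $b,s,g,\lambda$ and the notion of a threat refer to $K$ and $q$. Put $\kappa=q_0-q$, and choose $\delta>0$ so small that

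$$\delta\le1-\frac1K,\qquad \frac{K_0}K\le1-K_0\delta,\qquad (t+1)\delta\le\kappa s^t,\qquad \delta\le\kappa(1-b^t).$$

Set $\delta'=cq\delta^t$ and $\eta=\min\{\delta,\ \kappa\delta^t,\ \kappa tK^{1-t}\delta'\}$.

Call a step *faithful* if $|x_{n+1}(V)-\mathcal G(x_n)(V)|\le\eta$ for every lower set $V$, and hence for every upper set. By Hoeffding's inequality, each step is unfaithful with conditional probability at most $2He^{-2N\eta^2}$.

Fix a nonempty upper set $U$, and write $p_n=x_n(U)$. If $p_n\le\delta$, then $U$ is guarded. Indeed, its members have utility at least $1-p_n-K_0\delta$, while every $j\in B_n$ has

$$u_j\le K_0\beta_j-\alpha_j-p_n<\frac{K_0}K(1+\alpha_j)-\alpha_j-p_n\le\frac{K_0}K-p_n.$$

*Compensation.* Call a stretch of generations *quiet* if $0<p_i\le\delta$ throughout and the steps within it are faithful. For a quiet stretch numbered $0,\dots,n-1$, we claim that

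$$\prod_{i<n}qt\,m_i^{t-1}\ge c\lambda^n.\tag{6}$$

Suppose $i+1<n$ and $m_i<b$, and apply Lemma 4(c) with $D=B_{i+1}$. The first alternative would give

$$x_{i+1}(D)<1-q_0(1-b^t)+\delta\le1-q(1-b^t)\le1/K,$$

contrary to Lemma 4(a). Since $g(m_i)\ge s^t$, the second gives

$$m_{i+1}\ge q_0(g(m_i)-t\delta)-\delta\ge q\,g(m_i).$$

Hence $m_im_{i+1}\ge b^2$ by Lemma 3. Pairing indices as in Theorem 1 proves (6).

*Retention.* Once the share of $U$ has exceeded $\delta$, it stays at least $\delta'$ for as long as all steps are faithful. To see this, note that a faithful step from $p_n>\delta$ gives $p_{n+1}\ge q_0\delta^t-\eta\ge q\delta^t$. A faithful step from $\delta'\le p_n\le\delta$ gives

$$p_{n+1}\ge q_0t\,m_n^{t-1}p_n-\eta\ge qt\,m_n^{t-1}p_n.$$

So each subsequent maximal quiet stretch begins with share at least $q\delta^t$. By induction and (6), the share never falls below $cq\delta^t=\delta'$.

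*Growth.* Let $Z_n=Np_n$, and suppose $Z_0\ge1$. Put $\tau=\lceil\ln(4N/c)/\ln\lambda\rceil$. Let $\sigma$ be the first $n$ at which $Z_n=0$, or $p_n>\delta$, or an unfaithful step has occurred, or $n=\tau$. For $n<\sigma$, put

$$r_n=\mathcal G(x_n)(U)/p_n\ge qt\,m_n^{t-1}.$$

Conditionally on the past, $Z_{n+1}$ is binomial with mean $r_nZ_n$. So $W_n=Z_n/\prod_{i<n}r_i$, stopped at $\sigma$, is a martingale. For $n<\sigma$, inequality (6) bounds the conditional variance of $W_{n+1}$ by

$$\frac{W_n}{\prod_{i\le n}r_i}\le\frac{W_n}{c\lambda^{n+1}}.$$

Thus $\operatorname{Var}W_\sigma\le C_1Z_0$, where $C_1=1/(c(\lambda-1))$. By the Paley–Zygmund inequality, $W_\sigma>Z_0/2$ with probability at least $c_1=1/(4+4C_1)$.

On this event $Z_\sigma>0$. Also $\sigma<\tau$, because $\sigma=\tau$ would give $W_\sigma\le N/(c\lambda^\tau)\le1/4$. So with probability at least $c_1$, within $\tau$ generations either the share exceeds $\delta$ or a step is unfaithful.

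*Climbing the levels.* Stop the run when a champion appears or a step is unfaithful. Phase $j$ lasts from the first time the share of $U_j$ exceeds $\delta$ to the first time that of $U_{j+1}$ does. Phase 1 starts immediately.

During phase $j$, retention shows that each offspring lies in $U_{j+1}$ with probability at least $\mu_j(\delta')^t$. The expected wait for such an offspring is at most $1+1/(N\mu_j(\delta')^t)$ generations. The next $\tau$ generations then end the phase or the run with probability at least $c_1$. The expected length of the run is therefore at most

$$E=\frac1{c_1}\sum_{j<H}\left(\tau+1+\frac1{N\mu_j(\delta')^t}\right).$$

By Markov's inequality, the run stops within $\lceil2E\rceil$ generations with probability at least $1/2$. The probability of an unfaithful step in that time is at most $2H\lceil2E\rceil e^{-2N\eta^2}$. Since $E=O(HN/\mu_*)$, this is at most $1/4$ when $C$ is large enough.

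So from any population, a champion appears within $\lceil2E\rceil$ generations with probability at least $1/4$. The expected time is at most $4\lceil2E\rceil$. ∎

### 7.1 A PRACTICAL EXAMPLE

Let genotypes be bit strings of length $h$, and let the string with more ones win, as in the transitive numbers game of Watson and Pollack (2001). Allow the margin to be any function of the two strings with values in $[1,2]$. Such a game need not be monotone or have an objective ranking.

Use binary tournaments, and flip each bit with probability $1/(10h)$. This has fidelity $0.9$, so $R=1.8$ and the one-generation bound does not guarantee growth. However, $K^*=3.6-\sqrt2>2$, so Theorem 4 applies. For the level with $i$ zeros we may take $\mu=0.09\,i/h$. With $N$ a sufficiently large multiple of $\ln h$, the CEA finds the all-ones string in $O(h\ln\ln h)$ expected generations, however the margins are assigned.

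## 8 CONCLUSIONS AND FUTURE WORK

Transitivity does not make a CEA follow the trajectory of an EA. Under tournament selection and full mixing, however, it does guarantee takeover up to the spread $K^*$, and no larger spread carries this guarantee for all games. Below $K^*$, the worst-case effect of subjective fitness on takeover time is to replace the growth factor $qt$ by $\lambda$.

Three questions remain open. First, what is the critical spread for zero-sum games without variation? For binary tournaments it lies between $4-\sqrt2$ and $2+2\sqrt2$. Second, how slow can games with finitely many levels be above $K^*$? We have shown only a delay linear in the number of levels, and we do not claim that $K^*$ is the threshold for polynomial runtime. Third, how does the critical spread change when each individual meets only a sample of its opponents?

## References

Corus, D., D.-C. Dang, A. V. Eremeev, and P. K. Lehre (2018). Level-based analysis of genetic algorithms and other search processes. *IEEE Transactions on Evolutionary Computation 22*(5), 707–719.

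Doerr, B. and T. Kötzing (2019). Multiplicative up-drift. arXiv:1904.05682.

Ficici, S., O. Melnik, and J. Pollack (2005). A game-theoretic and dynamical-systems analysis of selection methods in coevolution. *IEEE Transactions on Evolutionary Computation 9*(6), 580–602.

Goldberg, D. and K. Deb (1991). A comparative analysis of selection schemes used in genetic algorithms. In *Foundations of Genetic Algorithms*, pp. 69–93. Morgan Kaufmann.

Lehre, P. K. (2010). Negative drift in populations. In *Parallel Problem Solving from Nature (PPSN XI)*, pp. 244–253. Springer.

Lehre, P. K. (2022). Runtime analysis of competitive co-evolutionary algorithms for maximin optimisation of a bilinear function. arXiv:2206.15238.

Luke, S. and R. P. Wiegand (2003). Guaranteeing coevolutionary objective measures. In *Foundations of Genetic Algorithms 7*. Morgan Kaufmann.

Nachbar, J. (1990). "Evolutionary" selection dynamics in games: Convergence and limit properties. *International Journal of Game Theory 19*, 59–89.

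Samuelson, L. and J. Zhang (1992). Evolutionary stability in asymmetric games. *Journal of Economic Theory 57*, 363–391.

Viossat, Y. (2011). Deterministic monotone dynamics and dominated strategies. arXiv:1110.6246.

Watson, R. and J. Pollack (2001). Coevolutionary dynamics in a minimal substrate. In *Proceedings of GECCO 2001*, pp. 702–709. Morgan Kaufmann.

Wu, J., H. Xu, and F. Yao (2021). Uncoupled bandit learning towards rationalizability: Benchmarks, barriers, and algorithms. arXiv:2111.05486.
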